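# THE ELUDER DIMENSION OF THE BELLMAN CLASS OF GENERALIZED LINEAR MDPS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Generalized linear Markov decision processes (GLMDPs) are Bellman complete for the class of functions that add a generalized linear term to a linear term. Each term has eluder dimension nearly linear in the feature dimension $d$. We ask what happens to their sum, and find that the smoothness of the link does not decide the answer. For the logistic and exponential links, the eluder dimension at scale $\epsilon$ is at most $d^{O(\sqrt{\log(1/\epsilon)})}$, although linearizing either link requires an exponent of order $\log(1/\epsilon)/\log\log(1/\epsilon)$. The proof approximates the **graph** of the link by an algebraic curve, which we construct from a theta series. As a consequence, every linear-transition MDP for which this class is Bellman complete can be learned with regret $d^{O(\log d)}T^{1/2+s}$ for any fixed $s>0$, up to horizon and logarithmic factors. In contrast, some entire links arbitrarily close to the logistic link admit no sample complexity that is quasi-polynomial in $d$ and polynomial in $1/\epsilon$.

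## 1 INTRODUCTION

The theory of reinforcement learning (RL) with general function approximation rests on two properties of a function class. Bellman completeness keeps value iteration inside the class, and a small eluder dimension limits how often the data can mislead an optimistic learner (Russo and Van Roy, 2013; Jin et al., 2021). Linear MDPs have both properties (Jin et al., 2020).

Zhang et al. (2025) introduced the GLMDP to accommodate binary and count rewards. They proved Bellman completeness for the class $\mathcal F$ of functions

$$f_{\theta,\beta}(x,a)=g(\langle\phi_r(x,a),\theta\rangle)+\langle\phi_p(x,a),\beta\rangle,\tag{1}$$

where $g$ is a known link and the two feature maps have total dimension $d=d_r+d_p$. Their algorithms estimate $\theta$ from rewards and $\beta$ from transitions, so the second property never enters their analysis.

**The question.** *What is the eluder dimension of $\mathcal F$?* The answer determines whether the general theory applies to $\mathcal F$. It also matters whenever the two terms cannot be observed separately, for example when the recorded reward is a binary outcome minus an unknown linear cost.

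The difficulty is cancellation. The linear term can remove the low-order part of $g$ and leave a function that is nearly zero except at one action. For a piecewise linear link this leaves a ReLU, whose eluder dimension is exponential (Li et al., 2022; Chen et al., 2025). That example does not apply to the analytic links used for binary and count data.

**Our approach and results.** The usual treatment of an analytic link replaces it by a polynomial. We instead find a polynomial $P(u,y)$ whose zero set follows the curve $y=g(u)$. A bivariate polynomial of degree $k$ has about $k^2/2$ coefficients, so one can hope for accuracy $e^{-\Omega(k^2)}$. Counting coefficients is not enough, because $P$ must also grow linearly away from the curve. We give an explicit construction with both properties.

**Contributions.**

- We prove an **eluder dimension bound** of $d^{O(\sqrt{\log(1/\epsilon)})}$ for the canonical Bernoulli, Poisson and negative binomial links.
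- We obtain **regret** $d^{O(\sqrt{\log T})}\sqrt T$ without separating the two terms. A rate such as $T^{0.51}$ therefore sets in after quasi-polynomially many episodes.
- We show that **smoothness is insufficient**. An arbitrarily small analytic perturbation of the link rules out such a guarantee for every algorithm.
- We prove **lower bounds for the logistic link**. The eluder dimension can be $\Omega(d^3)$, and no linearization attains our upper bound.

Section 2 sets up the model, Section 3 describes the algorithm, and Section 4 states the guarantees. Section 5 discusses what remains open. Related work is in Appendix A, pseudocode in Appendix B, and proofs in Appendices C–I.

## 2 THE BELLMAN CLASS AND ITS ELUDER DIMENSION

Consider an episodic MDP with horizon $H$, a fixed initial state $x_1$, a measurable state space, and a finite action set of arbitrary size. Write $z=(x,a)$. The known features $\phi_r(z)\in\mathbb R^{d_r}$ and $\phi_p(z)\in\mathbb R^{d_p}$ have Euclidean norm at most one. Transitions are linear:

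$$\mathbb P_h(\cdot\mid z)=\langle\phi_p(z),\mu_h(\cdot)\rangle,\qquad \Big\|\int V\,d\mu_h\Big\|_2\le\sqrt{d_p}\,\|V\|_\infty .\tag{2}$$

Fix $M\ge1$ and define

$$\mathcal F_B=\{f_{\theta,\beta}:\|\theta\|_2\le M,\ \|\beta\|_2\le B\},\qquad \mathcal F=\bigcup_{B>0}\mathcal F_B .$$

Let $\bar r_h$ be the mean reward at step $h$, and let

$$(\mathbb T_hf)(z)=\bar r_h(z)+\mathbb E\big[\max_a f(x_{h+1},a)\mid z_h=z\big].$$

**Proposition 1** (Bellman Completeness). *Under (2), $\mathbb T_h\mathcal F\subseteq\mathcal F$ if and only if $\bar r_h\in\mathcal F$.*

Indeed, $\mathbb T_hf-\bar r_h$ is linear in $\phi_p$, and $\mathcal F$ is closed under adding such functions. We therefore study all rewards of the form $\bar r_h=f_{\theta_h^*,\beta_h^*}$. The GLMDP is the case $\beta_h^*=0$.

We use the eluder dimension with a fixed center, as in Foster et al. (2021) and Li et al. (2022).

**Definition 1** (Eluder Dimension). *An $\epsilon$-eluder sequence in $\mathcal F_B$ consists of a center $f^*\in\mathcal F_B$ and pairs $(z_i,f_i)_{i\le N}$, with $f_i\in\mathcal F_B$, such that for every $i$,*

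$$|f_i(z_i)-f^*(z_i)|>\epsilon,\qquad \sum_{j<i}\big(f_i(z_j)-f^*(z_j)\big)^2\le\epsilon^2 .$$

*We write $\dim_E(\mathcal F_B,\epsilon)$ for the largest length of an $\epsilon'$-eluder sequence over all $\epsilon'\ge\epsilon$.*

Throughout, $C$ denotes a positive constant that depends only on $M$ and the link. Its value may change from line to line.

## 3 ALGORITHM

We apply GOLF (Jin et al., 2021) to $\mathcal F$. The algorithm is known, and our contribution is its guarantee for this class. Suppose that $\bar r_h\in\mathcal F_B$ takes values in $[0,1]$, and put

$$B'=B+H\sqrt{d_p},\qquad \mathcal G_h=\{f\in\mathcal F_{B'}:0\le f\le H-h+1\},\qquad \mathcal G_{H+1}=\{0\}.$$

Then $\mathbb T_h\mathcal G_{h+1}\subseteq\mathcal G_h$, and the optimal action-value function $Q_h^*$ belongs to $\mathcal G_h$. Before episode $t$, form the losses

$$\mathcal L_{h,t}(f,f')=\sum_{\tau<t}\Big(f(z_{h,\tau})-r_{h,\tau}-\max_a f'(x_{h+1,\tau},a)\Big)^2$$

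and the confidence set

$$\mathcal C_t=\Big\{(f_h)\in\prod_h\mathcal G_h:\ \mathcal L_{h,t}(f_h,f_{h+1})\le\min_{f\in\mathcal G_h}\mathcal L_{h,t}(f,f_{h+1})+\alpha\ \text{ for all }h\Big\}.\tag{3}$$

The learner follows the greedy policy $\pi_t$ of the most optimistic member of $\mathcal C_t$ (Algorithm B.1). Its regret is $\mathcal R(T)=\sum_{t\le T}\big(V_1^*(x_1)-V_1^{\pi_t}(x_1)\big)$.

## 4 THEORETICAL ANALYSIS

### 4.1 ELUDER DIMENSION

**Assumption 1.** *The link is $g(u)=e^u/(1+\sigma e^u)$ for a real $\sigma$ with $1+\sigma e^{M+1}>0$.*

The cases $\sigma=1$, $\sigma=0$ and $\sigma<0$ give the canonical mean functions of Bernoulli, Poisson and negative binomial models, up to scaling.

**Theorem 1** (Eluder Dimension of the Bellman Class). *Under Assumption 1, for all feature maps and all $\epsilon\in(0,1/2]$,*

$$\dim_E(\mathcal F_B,\epsilon)\le d^{\,C\sqrt{\log(1/\epsilon)}}\,\log(2+B).$$

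The proof uses the following notion.

**Definition 2** (Implicit Approximation). *A real polynomial $P(u,y)$ is an implicit approximation of $g$ with degree $k$, size $L\ge1$, error $\eta$ and radius $\rho\in(0,\infty]$ if:*

1. *Its total degree is at most $k$, and the absolute values of its coefficients sum to at most $L$.*
2. *On $[-M,M]$, we have $P(u,g(u))=\sum_{s\ge0}\omega_su^s$ with $\sum_s|\omega_s|M^s\le\eta$.*
3. *Whenever $|u|\le M$ and $|y-g(u)|\le\rho$,*
$$|P(u,y)|\ge|y-g(u)|-\eta,\qquad|\partial_yP(u,y)|\le L.$$

**Lemma 1.** *Let $g$ be any link with such an approximation, and let $\epsilon>0$ satisfy $\epsilon\ge6\eta$. Put $S=2+M+B+\max_{|u|\le M}|g(u)|$. Every $\epsilon$-eluder sequence in $\mathcal F_B$ with $|f_i(z_i)-f^*(z_i)|\le\rho$ for all $i$ has length at most*

$$42L^2(d+2)^k\log\big(1+42L^2S^{4k}/\epsilon^2\big).$$

**Lemma 2.** *Under Assumption 1, let $\rho=\min_{|v|\le M+1}\dot g(v)$. For every integer $n\ge1$, the link has an implicit approximation with degree $Cn$, size $C^n$, error $C^ne^{-n^2}$ and radius $\rho$.*

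Lemma 1 also covers rational links. If $g=U/W$ for polynomials $U,W$ with $W\ge1$ on $[-M,M]$, then $W(u)y-U(u)$ has error zero and infinite radius. For the canonical Gamma link $g(u)=1/(c-u)$ with $c>M$, this gives eluder dimension $\widetilde O(d^2)$.

### 4.2 REGRET

**Assumption 2.** *Each $\bar r_h$ belongs to $\mathcal F_B$ and takes values in $[0,1]$. Given the history and $z_h$, the reward satisfies $\mathbb E\,e^{\lambda(r_h-\bar r_h(z_h))}\le e^{\lambda^2}$ for $|\lambda|\le1$.*

The noise condition holds for rewards in $[0,1]$ and for Poisson rewards with mean at most one.

**Theorem 2** (Regret Bound). *Suppose that (2) and Assumptions 1–2 hold. Let $T\ge4$, $\delta\in(0,1)$ and $\iota=\log(dHT(2+B)/\delta)$. Run Algorithm B.1 with $\alpha=CH^2d\iota$ for a sufficiently large $C$. With probability at least $1-\delta$,*

$$\mathcal R(T)\le H^2\,d^{\,C\sqrt{\log T}}\sqrt T\,\iota .$$

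**Corollary 1.** *On the same event, for every $s>0$,*

$$\mathcal R(T)\le H^2\exp\big(C(\log d)^2/s\big)\,T^{1/2+s}\,\iota .$$

Thus a uniformly chosen $\pi_t$ is $\epsilon$-optimal in expectation after a number of episodes that is quasi-polynomial in $d$ and almost quadratic in $1/\epsilon$. The numbers of states and actions do not appear.

### 4.3 LOWER BOUNDS

The next result shows that Theorem 1 depends on more than the regularity of the link.

**Theorem 3** (Smoothness Is Insufficient). *Let $g_0\in C^2[-M,M]$ and $\delta>0$. There is a real entire function $g$ of exponential type, with $\|g-g_0\|_{C^2[-M,M]}\le\delta$, that has the following property. For a sequence $\epsilon\to0$, there are feature maps with*

$$\log d=O\big((\log\log(1/\epsilon))^3\big),\qquad B=O(\sqrt{d_p}),$$

*such that*

$$\dim_E(\mathcal F_B,\epsilon)\ge(1/\epsilon)^{\log\log(1/\epsilon)}.$$

*Every learner needs at least this many episodes to guarantee expected suboptimality at most $\epsilon$ under (2) and Assumption 2, even when $H=1$.*

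For the same $d$, $B$ and $\epsilon$, the logistic link has eluder dimension $\epsilon^{-o(1)}$ and sample complexity at most $\epsilon^{-2-o(1)}$. If $g_0$ is logistic and $\delta$ is small, the hard link satisfies the derivative conditions of Zhang et al. (2025) throughout $[-M,M]$.

**Theorem 4** (Lower Bounds for Canonical Links).

*(i) For the logistic link, there is an absolute $\epsilon_0>0$ such that, for every $m\ge2$, some feature maps with $d_r=d_p=3m+1$ have $\dim_E(\mathcal F_1,\epsilon_0)\ge m^3$. With these features, guaranteeing expected suboptimality at most $\epsilon_0$ requires $\Omega(m^3)$ episodes.*

*(ii) Let $g$ be logistic or exponential, let $k\le d_r$ be odd, and let $\epsilon\le(13k)^{-2k}$. Suppose that maps $\psi$ and $w$ into $\mathbb R^D$ satisfy*

$$|g(\langle\phi,\theta\rangle)-\langle\psi(\phi),w(\theta)\rangle|\le\epsilon/\sqrt D$$

*for all $\phi,\theta$ in the unit ball of $\mathbb R^{d_r}$. Then $D\ge\frac14\lfloor d_r/k\rfloor^k$.*

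**Comparison with existing work.** The two terms of (1) have eluder dimensions $\widetilde O(d_r)$ and $\widetilde O(d_p)$ (Russo and Van Roy, 2013). Part (i) shows that these bounds do not add.

To our knowledge, the only earlier way to bound the sum is to linearize the link or embed it in a kernel space. For $g=\exp$, Taylor expansion gives $d^{O(\log(1/\epsilon)/\log\log(1/\epsilon))}$. A general reduction to a $D$-dimensional linear model needs approximation error about $\epsilon/\sqrt D$ (Lattimore et al., 2020), so part (ii) shows that other features cannot improve this exponent for large $d$. For example, take $\epsilon=(13k)^{-2k}$ and $d_r=d_p=k^{c+1}$ for a fixed integer $c$. Linearization needs dimension $\epsilon^{-c/2+o(1)}$, while Theorem 1 gives $\epsilon^{-o(1)}$.

Two cases are better served by existing methods. For fixed $d$, polynomial approximation gives a bound polylogarithmic in $1/\epsilon$. When $\beta_h^*=0$ is known, the separate estimators of Zhang et al. (2025) give regret polynomial in $d$.

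## 5 DISCUSSION AND CONCLUSION

Bellman completeness of $\mathcal F$ does not by itself make learning tractable, even for entire links. For the canonical links, it is enough for sample complexity quasi-polynomial in $d$ and almost quadratic in $1/\epsilon$.

We have not determined whether the logistic link admits a bound polynomial in both $d$ and $1/\epsilon$. Our bounds leave a gap between $d^3$ and $d^{O(\sqrt{\log(1/\epsilon)})}$. At least for the exponential link, a better implicit approximation cannot give a polynomial bound. Coman and Poletsky (2003) show that the maximum of a degree-$k$ polynomial on the unit bidisc is at most $e^{O(k^2\log k)}$ times its maximum on $\{(u,e^u):|u|\le1\}$. Hence the degree in Lemma 2 is optimal up to a factor $O(\sqrt{\log\log(1/\eta)})$.

Our results are statistical, since optimization over (3) is nonconvex. They also leave open the probit link and the version of eluder dimension in which the center varies along the sequence.

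## A RELATED WORKS

Russo and Van Roy (2013) introduced the eluder dimension and bounded it for linear and generalized linear classes. Li et al. (2022) related it to a generalized rank, in which a monotone function is applied to one low-rank matrix. Bakhtiari et al. (2026) studied its dependence on the curvature of a single generalized linear model. These upper bounds do not cover an additional unknown linear term outside the link.

Dong et al. (2021) and Li et al. (2022) proved exponential lower bounds for ReLU models. Chen et al. (2025) reduced ReLU bandits to observing a sum of generalized linear rewards, which is the closest precedent for the cancellation studied here. Theorem 3 uses the same kind of nearly orthogonal packing, which is also standard for ridge bandits (Rajaraman et al., 2024). Its lacunary series is modeled on Liouville's numbers. The trace argument in Theorem 4(ii) is standard (Alon, 2009).

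Polynomial kernels for sigmoid functions go back to Shalev-Shwartz et al. (2011), and Huang et al. (2021) related kernel information gain to eluder dimension. Lemma 1 applies the usual determinant argument to features that include the unknown center $f^*$.

Polynomials that nearly vanish on the exponential curve are classical in Hermite–Padé approximation (Mahler, 1932; Borwein, 1986). Bombieri and Pila (1989) used auxiliary algebraic curves to count lattice points on arcs. Lemma 2 follows this tradition. We give a direct construction because we need a lower bound away from the curve while keeping the size at $C^n$.

## B ALGORITHM PSEUDOCODE

**Algorithm B.1** GOLF on the class $\mathcal F$

1. Input: the classes $\mathcal G_1,\dots,\mathcal G_{H+1}$ and the radius $\alpha$.
2. For $t=1,\dots,T$:
   - Form $\mathcal C_t$ by (3).
   - Choose $f^t\in\mathcal C_t$ maximizing $\max_af_1^t(x_1,a)$.
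   - Run $\pi_{t,h}(x)\in\arg\max_af_h^t(x,a)$ for one episode and record the data.

## C PROOF OF LEMMA 1

*Proof.* Let $(z_i,f_{\theta_i,\beta_i})_{i\le N}$ be the sequence. Write $\omega(u)=P(u,g(u))$ and

$$u_{ij}=\langle\phi_r(z_j),\theta_i\rangle,\qquad y_{ij}=f^*(z_j)-\langle\phi_p(z_j),\beta_i\rangle,\qquad G_{ij}=P(u_{ij},y_{ij})-\omega(u_{ij}).$$

Then $g(u_{ij})-y_{ij}=f_i(z_j)-f^*(z_j)$. For $j\le i$, this difference is at most $\rho$ in absolute value. Definition 2 and the mean value theorem give

$$|G_{ii}|\ge\epsilon-2\eta\ge\epsilon/2,\qquad\sum_{j<i}G_{ij}^2\le L^2\epsilon^2.\tag{C.1}$$

We next factor the two parts of $G$. Put $D=(d+2)^k$ and

$$w_j=\big(1,\phi_r(z_j),\phi_p(z_j),f^*(z_j)\big)\in\mathbb R^{d+2}.$$

We have $\|w_j\|_2\le S$. Each of $1$, $u_{ij}$ and $y_{ij}$ is the inner product of $w_j$ with a vector of norm at most $S$ that depends only on $i$. Write each monomial of $P$ as a product of exactly $k$ such factors. This gives

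$$P(u_{ij},y_{ij})=\langle a_j,a_i'\rangle,\qquad a_j=LS^kw_j^{\otimes k}\in\mathbb R^D,\qquad \|a_j\|_2\le LS^{2k},\quad\|a_i'\|_2\le1.$$

Similarly, $\omega(u_{ij})=\langle b_j,b_i'\rangle$, where

$$b_j=\sqrt\eta\bigoplus_s\sqrt{|\omega_s|M^s}\,\phi_r(z_j)^{\otimes s},\qquad b_i'=\frac1{\sqrt\eta}\bigoplus_s\operatorname{sgn}(\omega_s)\sqrt{|\omega_s|M^s}\,(\theta_i/M)^{\otimes s}.$$

These satisfy $\|b_j\|_2\le\eta$ and $\|b_i'\|_2\le1$. If $\eta=0$, take both to be zero. Only finitely many vectors occur, so we may work in their finite-dimensional span.

Set $\xi_j=(a_j,b_j)/(L\epsilon)$, $\xi_i'=(a_i',-b_i')$ and $\Lambda_i=I+\sum_{j<i}\xi_j\xi_j^\top$. By (C.1),

$$\|\xi_i'\|_{\Lambda_i}^2\le3,\qquad|\langle\xi_i,\xi_i'\rangle|\ge\frac1{2L}.$$

Cauchy–Schwarz gives $\|\xi_i\|_{\Lambda_i^{-1}}^2\ge1/(12L^2)$. Therefore

$$\log\det\Lambda_{N+1}=\sum_i\log\big(1+\|\xi_i\|_{\Lambda_i^{-1}}^2\big)\ge\frac N{13L^2}.$$

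The determinant of a positive definite matrix is at most the product of the determinants of its two diagonal blocks. Apply the arithmetic–geometric mean inequality to the first block and $\log\det(I+X)\le\operatorname{tr}X$ to the second. We obtain

$$\log\det\Lambda_{N+1}\le D\log\Big(1+\frac{NS^{4k}}{D\epsilon^2}\Big)+\frac N{36L^2}.$$

Thus $x=N/D$ satisfies $x\le c\log(1+Ax)$ with $c=21L^2$ and $A=S^{4k}/\epsilon^2$. Since $\log(1+Ax)\le\log(1+2cA)+x/(2c)$, it follows that $x\le2c\log(1+2cA)$. $\square$

## D PROOF OF LEMMA 2

*Proof.* We seek a function of $(u,v)$ that behaves like $v-u$, is polynomial in $u$, and has a rapidly convergent expansion in powers of $e^v$. Let

$$\Phi(t)=t\prod_{l=1}^n\Big(1+\frac{t^2}{4\pi^2l^2}\Big).$$

This polynomial vanishes at $2\pi\mathrm il$ for $|l|\le n$. Its coefficients are nonnegative and are bounded by those of the infinite product, which equals $2\sinh(t/2)$. Hence

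$$|\Phi(t)|,\ |\Phi'(t)|\le e^{|t|/2}\quad(t\in\mathbb C),\qquad|\Phi(t)|\ge|t|\quad(t\in\mathbb R).\tag{D.1}$$

Define the theta series

$$F(u,v)=\sum_{l\in\mathbb Z}\Phi(v+2\pi\mathrm il-u)\,\exp\big((v+2\pi\mathrm il)^2\big).$$

It converges locally uniformly on $\mathbb C^2$ and is $2\pi\mathrm i$-periodic in $v$.

**Step 1: $F$ is small on the diagonal.** At $v=u$, all terms with $|l|\le n$ vanish. For complex $|u|\le2M$, (D.1) gives

$$|F(u,u)|\le\sum_{|l|>n}\exp\big(4M^2+(8M+1)\pi|l|-4\pi^2l^2\big)\le Ce^{-n^2}.\tag{D.2}$$

**Step 2: $F$ grows away from the diagonal.** Let $u$ and $t=v-u$ be real, with $|u|\le M$ and $|t|\le1$. The term $l=0$ has modulus at least $|t|e^{v^2}$.

For $1\le|l|\le n$, integrate $\Phi'$ from the zero $2\pi\mathrm il$ to $t+2\pi\mathrm il$. The $l$th term then has modulus at most

$$|t|e^{v^2}\exp\big(\tfrac12+\pi|l|-4\pi^2l^2\big).$$

These bounds sum to at most $|t|e^{v^2}/2$. The terms with $|l|>n$ contribute at most $Ce^{-n^2}$. Therefore

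$$|F(u,v)|\ge\tfrac12|v-u|-Ce^{-n^2}.\tag{D.3}$$

**Step 3: $F$ is nearly a Laurent polynomial in $e^v$.** By periodicity, $F(u,v)=\sum_{j\in\mathbb Z}p_j(u)e^{jv}$. Compute $p_j$ by integrating over one period on the line $\operatorname{Re}v=j/2$, and unfold the sum over $l$. On this line, $v=j/2+\mathrm i\tau$ and $v^2-jv=-j^2/4-\tau^2$, so

$$p_j(u)=\frac{e^{-j^2/4}}{2\pi}\int_{\mathbb R}\Phi(j/2-u+\mathrm i\tau)\,e^{-\tau^2}\,d\tau .$$

Thus $p_j$ is a polynomial of degree at most $2n+1$. The substitution $\tau\mapsto-\tau$ shows that its coefficients are real. By (D.1),

$$|p_j(u)|\le Ce^{-j^2/4+|j|/4}\qquad(|u|\le2M).$$

Since $2M\ge2$, Cauchy's estimates give a bound of the same form for the sum of the absolute coefficients of $p_j$. Put $q=4n$ and $F_q(u,v)=\sum_{|j|\le q}p_j(u)e^{jv}$. For complex $|u|,|v|\le2M$,

$$|F(u,v)-F_q(u,v)|\le C\sum_{|j|>4n}e^{-j^2/4+(2M+1/4)|j|}\le Ce^{-n^2}.$$

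Hence (D.2) and (D.3) also hold for $F_q$.

**Step 4: clearing denominators.** The poles of $g$ are simple, are symmetric about the real axis, and avoid $[-M,M]$. Choose a real polynomial $W$ whose zeros are exactly the poles in $|u|\le2M$, scaled so that $W\ge1$ on $[-M,M]$. Both $Wg$ and $W^2\dot g$ are holomorphic near this closed disc.

Let $K=\max_{|v|\le M+1}\dot g(v)$ and define

$$P(u,y)=2K\rho^{-q}\,W(u)^{2q}\sum_{|j|\le q}p_j(u)\,y^{q+j}(1-\sigma y)^{q-j}.$$

Its degree is at most $Cn$, and its absolute coefficients sum to at most $C^n$. These two bounds also give $|\partial_yP|\le C^n$ on the bounded region in Definition 2.

At $y=g(v)$, we have $y/(1-\sigma y)=e^v$ and $y(1-\sigma y)=\dot g(v)$. Therefore

$$P(u,g(v))=2K\,W(u)^{2q}\big(\dot g(v)/\rho\big)^q\,F_q(u,v).\tag{D.4}$$

Taking $v=u$ and using (D.2), we see that $P(u,g(u))$ extends holomorphically to $|u|\le2M$ and is bounded there by $C^ne^{-n^2}$. Cauchy's estimates give $|\omega_s|M^s\le2^{-s}C^ne^{-n^2}$, which proves condition 2.

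Finally, let $|u|\le M$ and $|y-g(u)|\le\rho$. By the choice of $\rho$, we can write $y=g(v)$ with $|v-u|\le1$. Then (D.3) and (D.4) give

$$|P(u,y)|\ge2K|F_q(u,v)|\ge K|v-u|-Ce^{-n^2}\ge|y-g(u)|-Ce^{-n^2}.$$

This proves condition 3. $\square$

## E PROOF OF THEOREM 1

*Proof.* Take an $\epsilon'$-eluder sequence with $\epsilon'\ge\epsilon$, and let $\rho$ be as in Lemma 2. Split the sequence according to whether $|f_i(z_i)-f^*(z_i)|\le\rho$. Subsequences of eluder sequences are again eluder sequences.

For the part with deviations at most $\rho$, choose $n\le C\sqrt{\log(1/\epsilon)}$ so that the error in Lemma 2 is at most $\epsilon/6$. Since $d\ge2$, Lemma 1 bounds the length of this part by $d^{C\sqrt{\log(1/\epsilon)}}\log(2+B)$.

The remaining part is a $\max(\epsilon',\rho)$-eluder sequence. Let $W$ be as in Step 4 of Appendix D, and let $U_k$ be the degree-$k$ Taylor polynomial of $Wg$ at zero. The polynomial $W(u)y-U_k(u)$ has infinite radius and, by Cauchy's estimates, error at most $C2^{-k}$. A constant $k$ makes this error at most $\rho/6$. Lemma 1 then bounds the length of this part by $d^C\log(2+B)$. Adding the two bounds completes the proof. $\square$

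## F PROOF OF THEOREM 2 AND COROLLARY 1

*Proof.* We follow the analysis of Jin et al. (2021).

**Confidence sets.** Fix $h$, $f\in\mathcal G_h$ and $f'\in\mathcal G_{h+1}$. Let

$$\Delta_\tau=(f-\mathbb T_hf')(z_{h,\tau}),\qquad\zeta_\tau=r_{h,\tau}+\max_af'(x_{h+1,\tau},a)-\mathbb T_hf'(z_{h,\tau}).$$

Then $|\Delta_\tau|\le H$. Assumption 2, Hoeffding's lemma and Cauchy–Schwarz give $\mathbb E e^{\lambda\zeta_\tau}\le e^{3\lambda^2H^2}$ for $|\lambda|\le1/2$, conditionally on the history through $z_{h,\tau}$. Consequently,

$$\exp\Big(\frac1{24H^2}\sum_{\tau<t}\big(2\Delta_\tau\zeta_\tau-\tfrac12\Delta_\tau^2\big)\Big)$$

is a supermartingale.

The pairs $(f,f')$ have a uniform $1/T$-net of log-size at most $Cd\iota$. Apply the maximal inequality to each member of the net and each $h$. With probability at least $1-\delta/3$, all reward noises are at most $C\iota$ in absolute value, so passing from the net to the whole class changes each sum by at most $C(H+\iota)$. Thus, with probability at least $1-2\delta/3$, for all $h,t,f,f'$,

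$$\tfrac12\sum_{\tau<t}\Delta_\tau^2\le\mathcal L_{h,t}(f,f')-\mathcal L_{h,t}(\mathbb T_hf',f')+\alpha .$$

On this event, $Q^*\in\mathcal C_t$ for every $t$. Since $\mathbb T_hf^t_{h+1}\in\mathcal G_h$, the residual $e_{h,t}=f_h^t-\mathbb T_hf_{h+1}^t$ also satisfies

$$\sum_{\tau<t}e_{h,t}(z_{h,\tau})^2\le4\alpha .$$

**Summing the residuals.** Optimism and telescoping give $V_1^*(x_1)-V_1^{\pi_t}(x_1)\le\sum_h\mathbb E_{\pi_t}e_{h,t}(z_h)$. By Azuma's inequality, with probability at least $1-\delta/3$ we may replace the expectations by realized values at a total cost of $CH^2\sqrt{T\iota}$.

Each residual has the form $f_{\theta,\beta}-f_{\theta_h^*,0}$ with $\|\beta\|_2\le2B'$. For fixed $h$, the residuals therefore share a center. With $E=\max\{1,\dim_E(\mathcal F_{2B'},T^{-1/2})\}$, Lemma I.1 gives

$$\mathcal R(T)\le H\big(\sqrt T+HE+4\sqrt{\alpha ET}\big)+CH^2\sqrt{T\iota}.$$

If $E\le T$, this is at most $CH^2\sqrt{dET\iota}$. If $E>T$, the same bound follows from $\mathcal R(T)\le HT$. Theorem 1 now proves Theorem 2.

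Corollary 1 follows from $C\log d\sqrt{\log T}\le s\log T+C^2(\log d)^2/(4s)$. $\square$

## G PROOF OF THEOREM 3

*Proof.* Choose a polynomial $U_0$ within $\delta/2$ of $g_0$ in $C^2[-M,M]$. Let $k_0=\max(1,\deg U_0)$, choose integers $k_l\ge e^{k_{l-1}}$, and define

$$g(u)=U_0(u)+\sum_{l\ge1}(u/k_l)^{k_l}.$$

Since $k^{-k}\le1/k!$, this function is entire and of exponential type. Taking $k_1$ large gives $\|g-g_0\|_{C^2[-M,M]}\le\delta$.

Fix a large $l$, and write $k=k_l$ and $r=k_{l-1}\le\log k$. Decompose $g=U+\chi$, where $U$ collects the terms of degree at most $r$. The absolute coefficients of $U$ have a sum bounded independently of $l$. The tail satisfies

$$\gamma:=\chi(1)\in[k^{-k},2k^{-k}],\qquad|\chi(u)|\le\gamma|u|^k\quad(|u|\le1).$$

Set

$$\tau=k^{-\log k},\qquad N=\lfloor\tau^{-2k}/4\rfloor,\qquad m=\lceil4\tau^{-2}\log N\rceil .$$

Two independent normalized sign vectors in $\mathbb R^m$ have inner product exceeding $\tau$ in absolute value with probability at most $2e^{-m\tau^2/2}$. A union bound therefore gives unit vectors $v_1,\dots,v_N$ with $|\langle v_i,v_j\rangle|\le\tau$ for $i\ne j$.

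Consider a single state with $N$ actions and features

$$\phi_r(j)=v_j,\qquad\phi_p(j)=2^{-r/2}(1,v_j)^{\otimes r}.$$

The first coordinate of $\phi_p$ is the constant $2^{-r/2}\ge d_p^{-1/2}$, so the trivial transition satisfies (2). Every polynomial in $\langle v_j,v_i\rangle$ of degree at most $r$ is linear in $\phi_p(j)$. The coefficient vector has norm at most $2^{r/2}$ times the sum of the absolute coefficients of the polynomial. Hence, with $B=O(\sqrt{d_p})$, the class $\mathcal F_B$ contains the constant $1/2$ and the functions

$$f_i(j)=g(\langle v_j,v_i\rangle)-U(\langle v_j,v_i\rangle)+\tfrac12=\tfrac12+\chi(\langle v_j,v_i\rangle).$$

These satisfy Lemma I.2, because $N\tau^{2k}\le1/4$.

Take $\epsilon=\gamma/5$. Then

$$\log(1/\epsilon)=(1+o(1))\,k\log k,\qquad\log N=(2+o(1))\,k(\log k)^2,$$

and $\log d=O(r\log m)=O((\log k)^3)$. Thus $N\ge(1/\epsilon)^{\log\log(1/\epsilon)}$ for large $l$. Since $\gamma\le1/8$, we also have $N/(32\gamma^2)\ge N$. Lemma I.2 proves both claims. $\square$

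## H PROOF OF THEOREM 4

*Proof of (i).* Use a single state and actions $a\in[m]^3$. Let $e_1,\dots,e_m$ be the standard basis, and set

$$\phi_r(a)=\phi_p(a)=\tfrac12(1,e_{a_1},e_{a_2},e_{a_3}),\qquad\theta_b=\tfrac12(1,-e_{b_1},-e_{b_2},-e_{b_3}).$$

The constant first coordinate ensures (2). If $a$ and $b$ agree in $c$ positions, then $\langle\phi_r(a),\theta_b\rangle=(1-c)/4$.

Put $\lambda=4(g(1/4)-1/2)\in(0,1)$ and $f_b=f_{\theta_b,-\lambda\theta_b}\in\mathcal F_1$. By the symmetry of the logistic function, $g(u)-\lambda u=1/2$ at $u=-1/4,0,1/4$. Hence $f_b(a)=1/2$ for $a\ne b$. Also $f_b(b)=1/2+\gamma$, where

$$\gamma=2\big(g(1/4)-\tfrac12\big)-\big(g(1/2)-\tfrac12\big)\in(0,1/8].$$

Positivity follows from strict concavity of $g$ on $[0,\infty)$. Apply Lemma I.2 with $\epsilon_0=\gamma/5$. $\square$

*Proof of (ii).* Let $m=\lfloor d_r/k\rfloor$, $N=m^k$ and $s=1/(k(k+1))$. For $a,b\in[m]^k$ and $J\subseteq[k]$, define

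$$\theta_b=\sqrt s\,(e_{b_1},\dots,e_{b_k}),\qquad\phi_{a,J}=\sqrt s\,(\mathbf 1_{1\in J}\,e_{a_1},\dots,\mathbf 1_{k\in J}\,e_{a_k}),$$

padded with zeros. These vectors lie in the unit ball, and

$$\sum_{J\subseteq[k]}(-1)^{k-|J|}g(\langle\phi_{a,J},\theta_b\rangle)=\Gamma\,\mathbf 1_{a=b}.\tag{H.1}$$

Here $\Gamma$ is the $k$th forward difference of $g$ at zero with step $s$. Thus $\Gamma=s^kg^{(k)}(\zeta)$ for some $\zeta\in[0,1/(k+1)]$.

For $g=\exp$, we have $g^{(k)}(\zeta)\ge1$. For the logistic link, the partial fraction expansion gives

$$g^{(k)}(u)=(-1)^kk!\sum_{l\text{ odd}}(u-\pi\mathrm il)^{-k-1}.$$

Since $k$ is odd, $|g^{(k)}(0)|\ge2k!\,\pi^{-k-1}$. The same expansion gives $|g^{(k+1)}|\le3(k+1)!\,\pi^{-k-2}$ on $\mathbb R$. Hence $|g^{(k)}(\zeta)|\ge\pi^{-k-1}$. In both cases, $|\Gamma|\ge(20k^2)^{-k}$.

Replace each term of (H.1) by its linear approximation and divide by $\Gamma$. The result is an $N\times N$ matrix $X$ of rank at most $D$. Its entries differ from those of the identity by at most

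$$\frac{2^k\epsilon}{|\Gamma|\sqrt D}\le\frac1{4\sqrt D}.$$

The inequality $(\operatorname{tr}X)^2\le D\|X\|_F^2$ gives $9N^2\le25DN+N^2$, so $D\ge N/4$. $\square$

## I TECHNICAL LEMMAS

The first lemma is the counting argument of Russo and Van Roy (2013), stated for a fixed center.

**Lemma I.1.** *Let $e_t=f_t-f^*$ with $f_t,f^*\in\mathcal F_B$. Suppose that $|e_t(z_t)|\le H$ and $\sum_{\tau<t}e_t(z_\tau)^2\le b$ for all $t\le T$. If $E\ge\dim_E(\mathcal F_B,T^{-1/2})$, then*

$$\sum_{t\le T}|e_t(z_t)|\le\sqrt T+HE+2\sqrt{bET}.$$

*Proof.* Fix $\epsilon\ge T^{-1/2}$ and start with $\lfloor b/\epsilon^2\rfloor+1$ empty lists. Process the indices with $|e_t(z_t)|>\epsilon$ in increasing order. Append $t$ to a list on which the sum of $e_t(z_\tau)^2$ is at most $\epsilon^2$. Such a list exists by the assumed bound.

Each list is an $\epsilon$-eluder sequence. The number of these indices is therefore at most $E+\min(T,bE/\epsilon^2)$. Integrate this bound over $T^{-1/2}\le\epsilon\le H$, and use the bound $T$ for smaller $\epsilon$. $\square$

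**Lemma I.2.** *Consider one state with $N\ge4$ actions. Suppose that $\mathcal F_B$ contains the constant $1/2$ and functions $f_i(j)=1/2+A_{ij}$ for $i\in[N]$. Suppose that $A$ is symmetric, $A_{ii}=\gamma\in(0,1/4]$, and $\sum_{j\ne i}A_{ij}^2\le\gamma^2/4$ for every $i$. Then $\dim_E(\mathcal F_B,\gamma/2)\ge N$. With Bernoulli rewards, every learner using at most $N/(32\gamma^2)$ episodes has expected suboptimality at least $\gamma/4$ for some $f_i$.*

*Proof.* The pairs $(i,f_i)$ form a $\gamma/2$-eluder sequence centered at $1/2$.

For the second claim, let $\mathbb P_i$ be the law of an $n$-episode experiment under $f_i$, and let $\mathbb P_0$ be its law under the constant $1/2$. Let $n_j$ count the plays of action $j$. For $|x|\le1/4$, we have $\mathrm{KL}(\mathrm{Ber}(\frac12)\,\|\,\mathrm{Ber}(\frac12+x))\le3x^2$. The chain rule gives

$$\frac1N\sum_i\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_i)\le\frac3N\sum_j\mathbb E_0[n_j]\sum_iA_{ij}^2\le\frac{4n\gamma^2}N\le\frac18 .$$

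By Pinsker's and Jensen's inequalities, the probability under $\mathbb P_i$ that the output policy selects action $i$, averaged over $i$, is at most $1/N+1/4\le1/2$. Under $f_i$, every other action is suboptimal by at least $\gamma/2$. $\square$
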